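# A characterization of Silverman's smoothed functional principal components by monotonicity and average risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what distinguishes Silverman's method among all ways of regularizing a principal component. We consider rules that assign a first component to every covariance operator on a separable Hilbert space. A rule is nondegenerate if the variance of its component is locally bounded away from zero. It is monotone if exchanging the components of two populations never increases the product of their variances. We prove that a rule has both properties if and only if it maximizes variance over the unit ball of a fixed norm. No continuity or variational form is assumed.

We then estimate the population component of a measurable rule from $n$ Gaussian observations. The risk is averaged over a wide range of finite-dimensional signal covariances, and a weak infinite-dimensional background is allowed. Silverman's method has average risk of order $(\log n)/n$, and no nondegenerate rule has a smaller order. Every other nondegenerate monotone rule has average risk at least of order $n^{-1/2}$ on some signal space, whatever estimator is used. Thus, among nondegenerate monotone rules, Silverman's are exactly those that attain the optimal order on all signal spaces.

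*Keywords:* Functional PCA, Smoothing, Hilbert space, Monotone operator, Bayes risk

*2020 MSC:* 62H25, 62R10, 47H05

## 1. Introduction

Samples of curves and surfaces are commonly summarized by a few modes of variation, obtained by functional principal component analysis (FPCA); see Ramsay and Silverman [17]. The limit theory of FPCA in a Hilbert space goes back to Dauxois et al. [5]. Recent work gives minimax rates for the eigenfunctions when the curves are observed discretely and with noise [4, 24].

Sample components are often rough, and there are many proposals for regularizing them. Rice and Silverman [18] subtract a roughness penalty from the variance. Silverman [21] instead places the penalty in the norm that standardizes the weight function. The same device can be used with a penalty that is not quadratic, such as total variation or the $\ell^1$ constraint of Jolliffe et al. [10].

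Silverman's method has received particular attention. Ocaña et al. [15] identify it with ordinary FPCA of linearly transformed data. Qi and Zhao [16] obtain error bounds and limit laws. Lakraj and Ruymgaart [12] formulate the method in an abstract Hilbert space, with the inverse of an arbitrary strictly positive bounded operator as the penalty, and study it by perturbation theory. These papers take the method as given. The closest earlier argument for choosing it is due to Huang et al. [9], who compare several penalized rank-one criteria and use scale invariance to select Silverman's. Scale invariance, however, holds for every choice of norm and for many procedures that optimize nothing.

We show that the abstract class of [12] is singled out by properties that mention neither a penalty nor an operator. There are two steps.

1. A nondegenerate rule for the first component that satisfies one inequality between pairs of populations must maximize variance over the unit ball of some norm, and conversely (Theorem 1).
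2. In Gaussian models with a finite-dimensional signal and a weak background, the average risk of estimating that component has order $(\log n)/n$ if the norm is Hilbertian. This order is optimal among all nondegenerate rules, monotone or not. For any other norm, the average risk on a suitable signal space is at least of order $n^{-1/2}$ (Theorem 2).

For planar signals without background, Theorem 3 quantifies the second step and covers penalties that vanish as $n$ grows. Throughout, the estimand is the population component defined by the rule itself. The risk therefore measures sampling variability, and not the bias relative to an unsmoothed eigenfunction.

The first step passes from pairwise to cyclic monotonicity in the sense of Rockafellar [19]. For additive monotonicity this passage fails in general, but it is valid for maps with finitely many values on suitable domains; see Saks and Yu [20] and Kushnir and Lokutsievskiy [11]. Our condition is multiplicative and the range is a continuum. We use Minty's parametrization [1, 14] in each plane. We join the planes with a nonsmooth form of Michel's theorem [13] on one-forms with vanishing integrals over projective lines.

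The second step is related to the work of Ellis [6, 7]. He showed that topology forces plane-fitting procedures to have singularities, and he compared the dimensions of the singular sets of particular procedures, including PCA. We turn this obstruction into a risk bound through the Ginzburg–Landau estimate of Bethuel et al. [2], and we identify all monotone rules that attain the bound.

Section 2 contains the notation and assumptions. Section 3 gives the representation theorem, and Section 4 the asymptotic results. All proofs are in Section 5.

## 2. Theoretical framework

Let $\mathbb H$ be a real, separable, infinite-dimensional Hilbert space, and write $(a\otimes b)f=\langle f,b\rangle a$. Let $\mathcal C$ be the set of nonzero positive semidefinite trace-class operators, with the trace norm $\|\cdot\|_1$. For a finite-dimensional subspace $V$, let $\Pi_V$ be the orthogonal projection onto $V$, and let $\mathcal C(V)$ consist of the elements of $\mathcal C$ with range in $V$. A *plane* is a two-dimensional subspace. The letters $c,C$ denote positive constants that may change from line to line.

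If $X$ has covariance operator $\Sigma$, the score $\langle X,f\rangle$ has variance
$$q_\Sigma(f)=\langle f,\Sigma f\rangle .$$
A *rule* is any map $\gamma$ from $\mathcal C$ to the unit sphere of $\mathbb H$. We regard $\gamma(\Sigma)$ as the weight function of the first component.

**Assumption 1** (nondegeneracy). The function $\Sigma\mapsto q_\Sigma(\gamma(\Sigma))$ is locally bounded away from zero on $\mathcal C$.

**Assumption 2** (monotonicity). If $f=\gamma(\Sigma)$ and $f'=\gamma(\Sigma')$, then
$$q_\Sigma(f')\,q_{\Sigma'}(f)\le q_\Sigma(f)\,q_{\Sigma'}(f'). \tag{2.1}$$

**Remark 1.** Assumption 2 says that a rule does not abandon $f$ in favor of $f'$ when the variance of $f$ has increased relative to that of $f'$. It does not prescribe how variance should be traded against smoothness.

More generally, call a pair $(\Sigma,f)\in\mathcal C\times\mathbb H$ *compatible* if $q_\Sigma(f)>0$ and (2.1) holds for all $\Sigma'\in\mathcal C$ with $f'=\gamma(\Sigma')$. Compatibility is preserved by rescaling $\Sigma$ or $f$. It is also preserved when $\Sigma$ is replaced by an element $\Sigma_0\le\Sigma$ of $\mathcal C$ with $q_{\Sigma_0}(f)=q_\Sigma(f)$.

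We use the following coordinates on a plane $P$ with a basis $(a,b)$, not necessarily orthonormal. Let $\mathbb D$ be the open unit disc of $\mathbb R^2\cong\mathbb C$, and put
$$\Theta_x=\tfrac12\{(1+x_1)\,a\otimes a+x_2(a\otimes b+b\otimes a)+(1-x_1)\,b\otimes b\},\qquad \tau(f)=(\langle f,a\rangle+i\langle f,b\rangle)^2 .$$
Every element of $\mathcal C(P)$ is uniquely of the form $s\Theta_x$ with $s>0$ and $|x|\le1$. If $x=e^{2i\theta}$, then $\Theta_x=v\otimes v$ with $v=a\cos\theta+b\sin\theta$. Writing a dot for the scalar product of $\mathbb R^2$, we have
$$q_{\Theta_x}(f)=\tfrac12\{|\tau(f)|+\tau(f)\cdot x\}. \tag{2.2}$$

## 3. Choice of norm in an abstract Hilbert space

Call $B\subset\mathbb H$ a *roughness ball* if it is closed, bounded, convex and symmetric, and has dense linear span. Its gauge $\|\cdot\|_B$ is a norm on that span and is infinite elsewhere. Put
$$N(v)=\max_{f\in B}\langle f,v\rangle,\qquad h(\Sigma)=\max_{f\in B}q_\Sigma(f).$$
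The maxima exist because $B$ is weakly compact and $\Sigma$ is compact. The function $N$ is a continuous norm on $\mathbb H$, and $h$ is positive and Lipschitz on $\mathcal C$. We say that $B$ *represents* $\gamma$ if
$$\gamma(\Sigma)\in\underset{f\ne0}{\arg\max}\ \frac{q_\Sigma(f)}{\|f\|_B^2}\qquad\text{for all }\Sigma\in\mathcal C .$$
Ties may be broken in any way.

In the formulation of [12], Silverman's method uses $\|f\|_B=\|T_\alpha^{-1}f\|$, where $T_\alpha=(I+\alpha S^{-1})^{-1/2}$ and $S$ is bounded, Hermitian and strictly positive. Accordingly, we call $\gamma$ a *Silverman rule* if there is a bounded, Hermitian, strictly positive $T$ such that $\gamma(\Sigma)$ is always proportional to $Te$ for a leading eigenvector $e$ of $T\Sigma T$.

This is the same class. Multiplying $T$ by a scalar changes nothing, and if $\|T\|<1$ then $T=T_\alpha$ for $S=\alpha T^2(I-T^2)^{-1}$. Ordinary FPCA is included. Equivalently, a Silverman rule is one represented by a ball whose norm $N$ satisfies the parallelogram law, so that $N(v)=\|Tv\|$.

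Three lemmas lead to the representation. The first is elementary.

**Lemma 1.** *Let $U\subset\mathbb R^d$ be an open convex cone. Let $k$ be positive, locally Lipschitz and positively homogeneous of degree one on $\bar U\setminus\{0\}$. Let $x\in\bar U$, and let $p$ be a linear functional with $p(x)=1$ and $p>0$ on $U$. If $p(y)\,Dk(y)[x]\le k(y)$ for almost every $y\in U$, then $k(y)\ge k(x)p(y)$ on $\bar U\setminus\{0\}$.*

**Lemma 2.** *Under Assumptions 1–2, for every plane $P$ there is a positive function $k_P$ on $\mathcal C(P)$, homogeneous of degree one, such that*
$$k_P(\Sigma')\ge k_P(\Sigma)\,\frac{q_{\Sigma'}(g)}{q_\Sigma(g)} \tag{3.1}$$
*whenever $\Sigma,\Sigma'\in\mathcal C(P)$ and $(\Sigma,g)$ is compatible.*

For a unit vector $v$, put $g_v=\gamma(v\otimes v)/\langle\gamma(v\otimes v),v\rangle$, and set $g_{sv}=g_v/s$ for $s>0$. Then $\langle g_v,v\rangle=1$ and $g_{-v}=-g_v$. Under Assumptions 1–2 the pair $(v\otimes v,g_v)$ is compatible.

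**Lemma 3.** *Under Assumptions 1–2, there is a continuous norm $N$ on $\mathbb H$ such that*
$$N(w)\ge N(v)\,|\langle g_v,w\rangle|\qquad\text{for all } v\ne0\text{ and all }w. \tag{3.2}$$
*On any subspace, a norm with this property is unique up to a constant factor.*

**Theorem 1.** *A rule satisfies Assumptions 1–2 if and only if it is represented by a roughness ball. The ball is unique up to dilation.*

**Remark 2.** Rank-one operators alone do not force the conclusion. Let $A$ be skew-adjoint with $0<\|A\|\le1$, and take $g_v=v+Av$ for unit $v$. For unit $v,w$,
$$|\langle g_v,w\rangle\langle g_w,v\rangle|=|\langle v,w\rangle^2-\langle Av,w\rangle^2|\le1,$$
so both assumptions hold on rank-one operators. But $\langle g_v,dv\rangle$ has a nonzero integral around some great circle, which rules out (3.2).

**Remark 3.** Further components are obtained by applying the rule to the residual covariance $\Sigma-(\Sigma f\otimes\Sigma f)/q_\Sigma(f)$, where $f=\gamma(\Sigma)$. For a Silverman rule this removes the leading term from the spectral decomposition of $T\Sigma T$. It therefore produces Silverman's whole sequence of components.

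## 4. Asymptotic theory

From now on, rules are Borel measurable. Fix a subspace $V$ with $2\le\dim V<\infty$, a number $L>1$, and $\Gamma\in\mathcal C\cup\{0\}$. Let $X_1,\dots,X_n$ be independent centered Gaussian elements with covariance
$$\Sigma=\Theta+\Gamma,\qquad \Theta\in K=\{\Theta\in\mathcal C(V):L^{-1}\Pi_V\le\Theta\le L\,\Pi_V\}.$$
Thus each observation is a signal in $V$ plus an independent background, which may be rough and of infinite rank. Write $\hat\Sigma=n^{-1}\sum_iX_i\otimes X_i$.

The loss $\ell(f,g)$ is the squared sine of the angle between $f$ and $g$. For unit vectors it equals $\frac12\|f\otimes f-g\otimes g\|_{HS}^2$. For an estimator $\hat\gamma$ with values in the unit sphere, put
$$r(\Theta)=E_\Theta\,\ell\{\hat\gamma,\gamma(\Theta+\Gamma)\},\qquad \mathcal R_n(\hat\gamma)=\int_Kr(\Theta)\,d\Theta,\qquad \mathcal R_n^*=\inf_{\hat\gamma}\mathcal R_n(\hat\gamma).$$
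Here $d\Theta$ is Lebesgue measure on the symmetric operators on $V$. The estimators in the infimum may depend on $V$, $L$ and $\Gamma$. Up to normalization, $\mathcal R_n^*$ is the Bayes risk for the uniform prior on $K$.

Averaging takes account of covariances at which several weight functions are nearly tied. A limit theorem at a fixed $\Sigma$ with simple eigenvalues leaves these out.

### *4.1. Ties between competing components*

Let $B$ be a roughness ball and $P$ a plane. Define $\delta(P)$ as the least $\delta\ge0$ for which some Euclidean norm $|\cdot|_0$ on $P$ satisfies
$$(1-\delta)|v|_0^2\le N(v)^2\le|v|_0^2,\qquad v\in P .$$
A rule represented by $B$ is a Silverman rule exactly when $\delta(P)=0$ for every plane.

The function $h(\Theta)/\sqrt{\det\Theta}$ attains its minimum over the positive definite operators on $P$, since $h(\Theta)\ge c\|\Theta\|$ there. Call a basis of $P$ *adapted* if $\Theta_0$ is a minimizer and $h(\Theta_0)=1$. This is the classical Löwner–John normalization of $\Pi_PB$. For $x\in\mathbb D$ let
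$$\mathcal A(x)=\{\tau(f):f\in B,\ q_{\Theta_x}(f)=h(\Theta_x)\},\qquad J(t)=\max_{|x|=t}\operatorname{diam}\mathcal A(x).$$
The map $\mathcal A$ is bounded and has closed graph, so the maximum exists and $J$ is upper semicontinuous.

**Lemma 4.** *In an adapted basis, $\int_0^{1/2}J(t)^2\,dt\ge\delta(P)$.*

Thus a norm that is not Hilbertian has ties on a set of positive length in the disc. For Silverman's method, ties have codimension two. The next lemma is a quantitative form of the noncrossing principle of von Neumann and Wigner [23].

**Lemma 5.** *Let $T$ be bounded, Hermitian and strictly positive, and fix $V$ and $L$. There are $\eta,C>0$ such that, if $\operatorname{tr}\Gamma\le\eta$, the two largest eigenvalues of $T(\Theta+\Gamma)T$ satisfy*
$$\operatorname{Leb}\{\Theta\in K:\lambda_1-\lambda_2\le t\}\le Ct^2,\qquad t>0 .$$

### *4.2. Asymptotic results for the first component*

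We say that a bound holds *for large $L$ and small $\Gamma$* if, for every sufficiently large $L$, there is $\eta>0$ such that it holds whenever $\operatorname{tr}\Gamma\le\eta$ and $n\ge n_0$. The constants, including $n_0$, may depend on the rule, $V$ and $L$, but not on $\Gamma$ or $n$.

**Theorem 2.** *Let $\gamma$ satisfy Assumption 1. The following bounds hold for large $L$ and small $\Gamma$.*

*(a) For every $V$, we have $\mathcal R_n^*\ge c\,(\log n)/n$.*

*(b) If $\gamma$ is a Silverman rule, then $\mathcal R_n\{\gamma(\hat\Sigma)\}\le C\,(\log n)/n$ for every $V$. In this part $L>1$ may be arbitrary.*

*(c) If $\gamma$ satisfies Assumption 2 and is not a Silverman rule, there is a plane $P$ such that $\mathcal R_n^*\ge c\,n^{-1/2}$ for every $V\supset P$.*

Parts (b) and (c) immediately give the characterization.

**Corollary 1.** *Under Assumptions 1–2 and with $\Gamma=0$, the following are equivalent:*

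1. *$\gamma$ is a Silverman rule;*
2. *$\mathcal R_n^*=O\{(\log n)/n\}$ for all $V$ and $L$;*
3. *$\mathcal R_n^*=o(n^{-1/2})$ for all $V$ and $L$.*

When $\Gamma=0$, the scores depend on a weight function only through its projection onto $V$. For this projection the order $n^{-1/2}$ is exact.

**Proposition 1.** *Let Assumptions 1–2 hold, let $\Gamma=0$, and replace the estimand by $\Pi_V\gamma(\Theta)$. For every $V$ and $L$, the direction of $\Pi_V\gamma(\hat\Sigma)$ has average risk at most $Cn^{-1/2}$. The lower bound in Theorem 2(c) remains valid for this estimand.*

### *4.3. Penalties that depend on the sample size*

The next bound is uniform in the rule, which may therefore change with $n$.

**Theorem 3.** *For each $\kappa>0$ there are $L,c,n_0$, depending only on $\kappa$, with the following property. Let $V=P$ be a plane and $\Gamma=0$. Suppose that $\gamma$ satisfies Assumptions 1–2 and that $q_\Theta(\gamma(\Theta))\ge\kappa\operatorname{tr}\Theta$ on $\mathcal C(P)$. Then*
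$$\mathcal R_n^*\ge c\left\{\frac{\delta(P)}{\sqrt n}+\frac{\log n}{n}\right\},\qquad n\ge n_0 .$$

**Remark 4.** Take $\|f\|_B^2=\|f\|^2+\alpha\rho(f)^2$, where $\rho$ is a lower semicontinuous extended seminorm that is finite on a dense subspace. Suppose that $\rho$ is finite on $P$ and violates the parallelogram law there, as total variation does on suitable planes. For $v\in P$, as $\alpha\to0$,
$$N(v)^2=\sup_f\{2\langle f,v\rangle-\|f\|_B^2\}=\|v\|^2-\alpha\inf_f\{\rho(f)^2+\alpha^{-1}\|f-v\|^2\}=\|v\|^2-\alpha\rho(v)^2+o(\alpha).$$
The defect of $N^2$ in the parallelogram law at a fixed pair of vectors is $O(\delta(P))$, so $\delta(P)\ge c\alpha$ for small $\alpha$. Also $q_\Theta(\gamma(\Theta))\ge h(\Theta)\ge c\operatorname{tr}\Theta$ on $\mathcal C(P)$, uniformly in $\alpha\le1$. A sequence $\alpha_n\to0$ therefore has $\mathcal R_n^*\ge c\alpha_n/\sqrt n$. It can attain the optimal order only if $\alpha_n=O(n^{-1/2}\log n)$.

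## 5. Proofs

**Proof of Lemma 1.** By Fubini's theorem, for almost every $y\in U$ the hypothesis holds at $y+tx$ for almost every $t>0$. For such $y$,
$$\frac{d}{dt}\log k(y+tx)\le\frac1{p(y)+t}\quad\text{a.e.}$$
Hence $k(y+tx)/\{p(y)+t\}$ is nonincreasing. Its limit as $t\to\infty$ is $k(x)$, so $k(y)\ge k(x)p(y)$. Continuity extends the inequality to $\bar U\setminus\{0\}$. □

**Proof of Lemma 2.** Use an orthonormal basis of $P$. For $|x|\le1$ put
$$\omega(x)=\frac{\tau}{|\tau|+\tau\cdot x},\qquad\tau=\tau(\gamma(\Theta_x)).$$
By Assumption 1, compactness and (2.2), $|\omega|\le M$ for some $M$. With $f=\gamma(\Theta_x)$,
$$q_{\Theta_y}(f)/q_{\Theta_x}(f)=1+\omega(x)\cdot(y-x). \tag{5.1}$$
The main task is to show that $\omega$ is a gradient.

*Step 1: a Lipschitz parametrization.* For $x\in\mathbb D$, let $\Omega_0(x)$ be the set of limits of $\omega(x_j)$ along sequences $x_j\to x$, and let $\Omega(x)$ be its convex hull. The set $\Omega_0(x)$ is compact, contains $\omega(x)$, and lies on the ellipse $\{p:|p|+p\cdot x=1\}$. For $p\in\Omega(x)$ and $p'\in\Omega(y)$,
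$$\{1+p\cdot(y-x)\}\{1+p'\cdot(x-y)\}\le1. \tag{5.2}$$
Indeed, (2.1) and (5.1) give this for values of $\omega$. It passes to limits, and then to convex hulls because it is affine in each of $p$ and $p'$. Equivalently,
$$(p'-p)\cdot(y-x)+\{p\cdot(y-x)\}\{p'\cdot(y-x)\}\ge0. \tag{5.3}$$

Thus $x\mapsto\Omega(x)+M^2x$ is a monotone operator. Take a maximal monotone extension to $\mathbb R^2$. The extension adds no values over $\mathbb D$. For if $p+M^2x$ is one of its values at $x\in\mathbb D$, then for every $e$,
$$p\cdot e\le\liminf_{t\downarrow0}\omega(x+te)\cdot e\le\max_{p'\in\Omega(x)}p'\cdot e ,$$
so $p\in\Omega(x)$.

By Minty's theorem [14], the resolvent $z\mapsto x(z)$ of the extension is defined on all of $\mathbb R^2$ and is monotone and 1-Lipschitz. On the open set $Z=\{z:x(z)\in\mathbb D\}$, put $p(z)=z-(1+M^2)x(z)$. Then $z\mapsto(x(z),p(z))$ is a Lipschitz bijection from $Z$ onto the graph of $\Omega$.

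*Step 2: the form $dp_1\wedge dx_1+dp_2\wedge dx_2$ vanishes almost everywhere on $Z$.* Fix a point $z$ of differentiability, write $x=x(z)$ and $p=p(z)$, and set
$$Fe=Dx(z)e,\qquad Ge=Dp(z)e+(p\cdot Fe)\,p .$$
By (5.3), $Ge\cdot Fe\ge0$ for all $e$. The value of the two-form on $(e,e')$ is $Ge\cdot Fe'-Ge'\cdot Fe$.

It suffices to find $e\neq0$ with $Fe=0$ or $Ge=0$. Such an $e$ is a null vector of a nonnegative quadratic form, so $Ge\cdot Fe'+Ge'\cdot Fe=0$ for all $e'$. One of these two terms is zero, hence both are. In dimension two, this makes the two-form vanish.

If $p\notin\Omega_0(x)$, then $p$ is interior to a segment of $\Omega(x)$, with direction $e$ say. Then $x(z+te)=x$ for small $t$, and $Fe=0$.

If $p\in\Omega_0(x)$, write $p=\xi/(1+\xi\cdot x)$ with $|\xi|=1$. For small $t>0$ put $y_t=x+t(x+\xi)$, and let $\xi'$ be the unit vector along $\omega(y_t)$. Inequality (5.2) reads
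$$(1+\xi\cdot y_t)(1+\xi'\cdot x)\le(1+\xi\cdot x)(1+\xi'\cdot y_t).$$
Here
$$1+\xi\cdot y_t=(1+t)(1+\xi\cdot x),\qquad 1+\xi'\cdot y_t=(1+t)(1+\xi'\cdot x)-t(1-\xi\cdot\xi').$$
It follows that $\xi'=\xi$, and so $\omega(y_t)=p/(1+t)$. Let $e$ be the derivative at $t=0$ of $z_t=p/(1+t)+(1+M^2)y_t$. Then $Fe=x+\xi\ne0$, $Dp(z)e=-p$ and $p\cdot Fe=1$. Thus $e\ne0$ and $Ge=0$.

*Step 3: $\omega$ is a gradient.* The fibers of $x(\cdot)$ are convex, and by the area formula almost all of them are finite. Hence $\Omega(x)=\{\omega(x)\}$ almost everywhere. In particular, $\omega$ is almost everywhere continuous and is measurable.

Let $\zeta\in C_c^\infty(\mathbb D)$. Monotonicity gives $\det Dx\ge0$, so the area formula yields
$$\int_{\mathbb D}(\omega_2\,\partial_1\zeta-\omega_1\,\partial_2\zeta)=\int_Zd(\zeta\circ x)\wedge(p_1\,dx_1+p_2\,dx_2).$$
The function $\zeta\circ x$ is Lipschitz with compact support in $Z$. Integration by parts and Step 2 show that the right side is zero. So $\omega$ has zero curl in the sense of distributions, and $\omega=\nabla\psi$ almost everywhere for a Lipschitz function $\psi$ on $\bar{\mathbb D}$.

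*Step 4: conclusion.* Define $k_P(s\Theta_x)=se^{\psi(x)}$. By (5.1), at almost every $Y=s\Theta_x$,
$$\frac{Dk_P(Y)[\Sigma]}{k_P(Y)}=\frac{q_\Sigma(f)}{q_Y(f)},\qquad f=\gamma(\Theta_x),\quad \Sigma\in\mathcal C(P).$$
If $(\Sigma,g)$ is compatible, the product of this quantity and $q_Y(g)/q_\Sigma(g)$ is at most one. Apply Lemma 1 on the positive definite cone of $P$, at the point $\Sigma$, with the functional $Y\mapsto q_Y(g)/q_\Sigma(g)$. This gives (3.1). □

**Proof of Lemma 3.** A positive, even, homogeneous function that satisfies (3.2) on a subspace is a norm there, because it equals $\sup_vN(v)|\langle g_v,\cdot\rangle|$. On a plane $P$, equality in (3.2) at $w=v$ gives $\nabla\log N(v)=\Pi_Pg_v$ at every point of differentiability. This proves uniqueness on planes, and hence on all subspaces. By Lemma 2, $N_P(v)=k_P(v\otimes v)^{1/2}$ satisfies (3.2) on $P$.

Now let $\dim V=3$. The map $v\mapsto\Pi_Vg_v$ is locally bounded on $V\setminus\{0\}$ by Assumption 1. By Assumption 2,
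$$|\langle g_v,w\rangle\langle g_w,v\rangle|\le1. \tag{5.4}$$
As in (5.3), this map becomes locally monotone after a multiple of the identity is added. It is therefore continuous almost everywhere [1].

Consider the bounded one-form $\beta=\langle g_v,dv\rangle$ on the unit sphere of $V$. It is invariant under $v\mapsto-v$. On the great circle of a plane $P$ it equals $d\log N_P$ almost everywhere, so its integral over every great circle is zero.

Average the rotations of $\beta$ against a smooth approximate identity on $SO(3)$. This gives smooth, uniformly bounded forms $\beta_\varepsilon$ that converge to $\beta$ in $L^1$. They are invariant under $v\mapsto-v$ and have zero integrals over great circles. Write $d\beta_\varepsilon=m_\varepsilon\,dA$, where $dA$ is the area form. The antipodal map reverses orientation, so $m_\varepsilon$ is odd. By Stokes' theorem, its integral over every hemisphere is zero.

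We now use Funk's argument [8]. The hemispherical transform multiplies spherical harmonics of odd degree $j$ by
$$2\pi\int_0^1P_j(t)\,dt=\frac{2\pi P_{j-1}(0)}{j+1}\ne0,$$
where $P_j$ is the Legendre polynomial. Hence $m_\varepsilon=0$, and $\beta_\varepsilon=d\psi_\varepsilon$ for some $\psi_\varepsilon$. The difference $\psi_\varepsilon(v)-\psi_\varepsilon(-v)$ is constant and odd, hence zero. By the Arzelà–Ascoli theorem, $\beta=d\psi$ almost everywhere for an even Lipschitz function $\psi$.

Put $N_V(v)=\|v\|\exp\psi(v/\|v\|)$. Then $\nabla\log N_V(w)=\Pi_Vg_w$ almost everywhere. Apply Lemma 1 on the half-space $\{w\in V:\langle g_v,w\rangle>0\}$, using (5.4). Since $N_V$ is even, we obtain (3.2) on $V$.

Finally, fix $v_0\ne0$ and set $N(v)=N_V(v)/N_V(v_0)$ for any three-dimensional $V$ containing $v$ and $v_0$. Uniqueness on planes shows that this does not depend on $V$. Taking $V$ to contain $v_0,v,w$ gives (3.2) on $\mathbb H$. The functionals $N(v)\langle g_v,\cdot\rangle$ are bounded pointwise by $N$. By the uniform boundedness principle their supremum, which is $N$, is continuous. □

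**Proof of Theorem 1.** Suppose that $B$ represents $\gamma$. Multiplying the optimality inequalities for $\Sigma$ and $\Sigma'$ gives (2.1). Moreover $q_\Sigma(\gamma(\Sigma))\ge h(\Sigma)/\sup_{f\in B}\|f\|^2$, which gives Assumption 1. Optimality at $v\otimes v$ gives $N(v)g_v\in B$, which is (3.2). Uniqueness of $B$ up to dilation now follows from Lemma 3.

Conversely, let Assumptions 1–2 hold, take $N$ from Lemma 3, and put
$$B=\{f:|\langle f,v\rangle|\le N(v)\text{ for all }v\}.$$
This is a roughness ball with support function $N$. On each plane, normalize $k_P$ so that $k_P(v\otimes v)=N(v)^2$.

Fix $\Sigma\in\mathcal C$. Let $g$ be a multiple of $\gamma(\Sigma)$ with $q_\Sigma(g)=1$, and put $u=\Sigma g$. Then $u\otimes u\le\Sigma$ and $\langle g,u\rangle=1$, so $(u\otimes u,g)$ is compatible. For any $v\neq0$, (3.1) in a plane containing $u$ and $v$ gives $N(v)\ge N(u)|\langle g,v\rangle|$. Hence $N(u)g\in B$.

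Let $z$ be a unit vector with $w=\Sigma^{1/2}z\ne0$. Let $\Pi$ be the projection onto the span of $\Sigma^{1/2}g$ and $z$, and put $\Sigma_0=\Sigma^{1/2}\Pi\Sigma^{1/2}$. Then
$$w\otimes w\le\Sigma_0\le\Sigma,\qquad q_{\Sigma_0}(g)=1 .$$
So $(\Sigma_0,g)$ is compatible, and $\Sigma_0\in\mathcal C(P)$ for a plane $P$ containing $u$ and $w$. Applying (3.1) to $(\Sigma_0,g)$ and then to $(w\otimes w,g_w)$ gives
$$N(u)^2=k_P(u\otimes u)\ge k_P(\Sigma_0)\ge k_P(w\otimes w)=N(w)^2 .$$
Therefore
$$h(\Sigma)=\sup_{\|z\|=1}N(\Sigma^{1/2}z)^2\le N(u)^2=q_\Sigma\{N(u)g\}.$$
Thus $N(u)g$ maximizes $q_\Sigma$ over $B$, and $B$ represents $\gamma$. □

**Proof of Lemma 4.** The function $\varphi(x)=h(\Theta_x)$ is convex and Lipschitz. By (2.2), its subdifferential is $\frac12\operatorname{conv}\mathcal A(x)$. Since $\det\Theta_x=(1-|x|^2)\det\Theta_0$, adaptedness gives $\varphi(x)\ge(1-|x|^2)^{1/2}$ and $\varphi(0)=1$. By convexity, $\varphi\ge1$. Also $|\tau(f)|\le2$ on $B$, so $\varphi(x)\le1+|x|$.

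On the unit circle, $\varphi(e^{2i\theta})=N(a\cos\theta+b\sin\theta)^2\le2$. By the definition of $\delta=\delta(P)$, the minimum on this circle is at most $2(1-\delta)$. Put $m(t)=\min_{|x|=t}\varphi(x)$. This function is Lipschitz, and convexity of $\varphi$ gives $m(1/2)\le3/2-\delta$. Thus $Q(t)=\log\{m(t)/(1+t)\}$ satisfies
$$Q(0)=0,\qquad Q(1/2)\le-2\delta/3. \tag{5.5}$$

Let $m$ be differentiable at $t\in(0,1/2)$, and let $te$, with $|e|=1$, attain the minimum. We have $m(s)\le\varphi(se)$, with equality at $s=t$. Hence $m'(t)$ is at least the left derivative of $s\mapsto\varphi(se)$ at $t$, which equals $\tau\cdot e/2$ for some $\tau\in\mathcal A(te)$.

Let $\theta$ be the angle between $\tau$ and $e$. From $1\le m(t)=|\tau|(1+t\cos\theta)/2$ and $|\tau|\le2$ we get $\cos\theta\ge0$ and $|\tau|\ge4/3$. Consequently
$$Q'(t)\ge\frac{\cos\theta}{1+t\cos\theta}-\frac1{1+t}\ge-(1-\cos\theta)\ge-\sin^2\theta .$$

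Since $te$ minimizes $\varphi$ on its circle, the directional derivatives along both tangent directions $\pm e^\perp$ are nonnegative. So there is $\tau'\in\mathcal A(te)$ with $(\tau\cdot e^\perp)(\tau'\cdot e^\perp)\le0$. Then
$$J(t)\ge|\tau-\tau'|\ge|\tau\cdot e^\perp|\ge\tfrac43|\sin\theta| .$$
Thus $Q'\ge-\frac9{16}J^2$ almost everywhere, and (5.5) gives $\int_0^{1/2}J^2\ge\frac{32}{27}\delta$. □

**Proof of Lemma 5.** Put $W=TV$, $\Theta'=T\Theta T$ and $\Gamma'=T\Gamma T$. The map $\Theta\mapsto\Theta'$ is a linear isomorphism between the symmetric operators on $V$ and those on $W$. There is $\kappa>0$ with $\Theta'\ge\kappa\Pi_W$ for all $\Theta\in K$. Choose $\eta$ so that $\|\Gamma'\|\le\kappa/2$. Since $\dim W\ge2$, we have $\kappa\le\lambda_2\le\lambda_1\le C$.

For $\lambda\ge\kappa$, let $M(\lambda)$ be the inverse of the compression of $(\lambda I-\Gamma')^{-1}$ to $W$. On bounded intervals it is bounded and Lipschitz, uniformly in $\Gamma$. Let $e_1,e_2$ be orthonormal eigenvectors for $\lambda_1,\lambda_2$. From $e_j=(\lambda_jI-\Gamma')^{-1}\Theta'e_j$ we obtain
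$$\{\Theta'-M(\lambda_j)\}\Pi_We_j=0 .$$
Every unit vector $e$ in their span has $\langle e,\Theta'e\rangle\ge\kappa/2$, and hence $\|\Pi_We\|\ge c$.

Let $t\le1$, and suppose that $\lambda_1,\lambda_2\in[\lambda,\lambda+2t]$ for a fixed $\lambda\ge\kappa$. Then $\|\{\Theta'-M(\lambda)\}w\|\le Ct\|w\|$ on a two-dimensional subspace of $W$. So $\Theta'-M(\lambda)$ has two eigenvalues in $[-Ct,Ct]$.

In spectral coordinates, Lebesgue measure on symmetric matrices has density proportional to $\prod_{i<j}|\mu_i-\mu_j|$. Matrices of bounded norm with two eigenvalues in $[-Ct,Ct]$ therefore form a set of measure $O(t^3)$. The event $\lambda_1-\lambda_2\le t$ is covered by $O(1/t)$ choices of $\lambda$, which proves the bound. For $t>1$ it is trivial. □

**Proof of Theorem 2.** Write $X_i=Y_i+Z_i$, with independent Gaussian terms of covariances $\Theta$ and $\Gamma$. For the lower bounds we may let the estimator observe both terms, and only the law of the $Y_i$ depends on $\Theta$.

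If $\Theta,\Theta'\in K$ are at distance $O(n^{-1/2})$, the Kullback–Leibler divergence of the two samples is bounded. Since $\sqrt\ell$ satisfies the triangle inequality, Le Cam's two-point argument [22, Chapter 2] gives, for every estimator,
$$r(\Theta)+r(\Theta')\ge c\,\ell\{\gamma(\Theta+\Gamma),\gamma(\Theta'+\Gamma)\}. \tag{5.6}$$
Also, $\tau(f)$ is a bounded linear function of $f\otimes f$. Hence for unit vectors,
$$|\tau(f)-\tau(g)|^2\le C\ell(f,g). \tag{5.7}$$

*(a)* Take an orthonormal basis of any plane in $V$. By Assumption 1 and compactness, there are $0<\eta\le\kappa<1/2$ such that $q_\Sigma(\gamma(\Sigma))\ge2\kappa$ whenever $\Sigma$ is within $\eta$ of $\{\Theta_x:|x|\le1\}$.

Let $\mathcal O$ be a closed ball, of positive radius, consisting of positive definite operators on $V$ with trace at most $\eta/2$. Suppose that $\operatorname{tr}\Gamma\le\eta/2$. For large $L$, the set $K$ contains $\Theta_x+\Xi$ for all $|x|\le1$ and $\Xi\in\mathcal O$. By translation invariance,
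$$\mathcal R_n(\hat\gamma)\ge\frac1\pi\int_{\mathcal O}\int_{\mathbb D}r(\Theta_x+\Xi)\,dx\,d\Xi. \tag{5.8}$$

Fix $\Xi$, and put
$$\tau_x=\tau\{\gamma(\Theta_x+\Xi+\Gamma)\},\qquad \mu(x)=E_{\Theta_x+\Xi}\,\tau(\hat\gamma).$$
The function $\mu$ is smooth and $|\mu|\le1$. The Fisher information for $x$ is at most $Cn$, uniformly in $x$ and $\Xi$. The Cramér–Rao inequality and (5.7) give
$$|\nabla\mu(x)|^2+n|\mu(x)-\tau_x|^2\le Cn\,r(\Theta_x+\Xi). \tag{5.9}$$

By (2.2) and the choice of $\eta$, we have $|\tau_x|+\tau_x\cdot x\ge2\kappa$. In particular $\kappa\le|\tau_x|\le1$. For $|x|\ge1-\kappa$, $\nu=x/|x|$ and $t\ge0$,
$$2|\tau_x+t\nu|\ge|\tau_x+t\nu|+(\tau_x+t\nu)\cdot\nu\ge|\tau_x|+\tau_x\cdot\nu\ge\kappa .$$
Let $\chi:\bar{\mathbb D}\to[0,1]$ be smooth, equal to zero for $|x|\le1-\kappa$ and to one for $|x|=1$. Then, throughout the disc,
$$|(1-\chi)\tau_x+\chi\nu|\ge\max\{(1-\chi)\kappa/2,\ 2\chi-1\}\ge\kappa/8 .$$

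Define
$$\tilde\mu=(1-\chi)\mu+\chi\nu,\qquad w=\frac{\tilde\mu}{\max(|\tilde\mu|,\kappa/16)} .$$
Then $w(x)=x$ on the unit circle, $|w|\le1$, and $|\nabla w|\le C(1+|\nabla\mu|)$. Moreover $|w|=1$ wherever $|\mu-\tau_x|\le\kappa/16$. So (5.9) yields
$$|\nabla w|^2+n(1-|w|^2)^2\le C\{1+n\,r(\Theta_x+\Xi)\}.$$

The Ginzburg–Landau lower bound [2, Chapter V] states that every $w\in H^1(\mathbb D;\mathbb R^2)$ with $w(x)=x$ on the unit circle satisfies
$$\int_{\mathbb D}\Big\{\tfrac12|\nabla w|^2+\frac{(1-|w|^2)^2}{4\varepsilon^2}\Big\}\ge\pi\log\frac1\varepsilon-C,\qquad0<\varepsilon<1 .$$
With $\varepsilon=n^{-1/2}$, the inner integral in (5.8) is at least $(c\log n-C)/n$. This proves (a).

*(b)* Let $e$ and $\hat e$ be the selected unit leading eigenvectors of $T\Sigma T$ and $T\hat\Sigma T$. The perturbation bound [3, Lemma 4.3] gives
$$\min_\pm\|\hat e\pm e\|\le\frac{2\sqrt2\,\|T(\hat\Sigma-\Sigma)T\|}{\lambda_1-\lambda_2}.$$
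Uniformly over $K$ and small $\Gamma$, we have $\|Te\|^2\ge\lambda_1/\|\Sigma\|\ge c$ and $E\|\hat\Sigma-\Sigma\|^2\le E\|X_1\|^4/n\le C/n$. Since $\ell(T\hat e,Te)\le\min_\pm\|T\hat e\pm Te\|^2/\|Te\|^2$, it follows that
$$r(\Theta)\le\min\Big\{1,\frac{C}{n(\lambda_1-\lambda_2)^2}\Big\}.$$
Lemma 5 now gives
$$\mathcal R_n\{\gamma(\hat\Sigma)\}=\int_0^1\operatorname{Leb}\{\Theta\in K:r(\Theta)>s\}\,ds\le C\int_0^1\min\Big(1,\frac1{ns}\Big)ds\le C\,\frac{\log n}n .$$

*(c)* By Theorem 1, a roughness ball $B$ represents $\gamma$, and some plane $P$ has $\delta(P)>0$. Use an adapted basis of $P$. By Lemma 4, $\mathcal A(x)$ has at least two points for uncountably many $x$.

The set $\mathcal A(x)$ lies on the ellipse $\{\tau:|\tau|+\tau\cdot x=2\varphi(x)\}$. If it has three or more points, $\partial\varphi(x)$ has nonempty interior. Such interiors are disjoint for different $x$, so this occurs only countably often. We may therefore fix $x\in\mathbb D$ with $\mathcal A(x)=\{\tau_1,\tau_2\}$, where $\tau_1$ and $\tau_2$ lie on different rays from the origin.

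Write $f_\Sigma=\gamma(\Sigma)/\|\gamma(\Sigma)\|_B$. For $y\in\mathbb D$ we have $q_{\Theta_y}(f_\Sigma)\ge\varphi(y)-C\|\Sigma-\Theta_y\|_1$. Since $\tau(B)$ is compact,
$$\operatorname{dist}\{\tau(f_\Sigma),\mathcal A(y)\}\to0\qquad\text{as }\|\Sigma-\Theta_y\|_1\to0. \tag{5.10}$$

Put $e=\tau_1-\tau_2$. Choose closed discs $D_1,D_2$ centered at $\tau_1,\tau_2$, of radius less than $|e|/4$, that avoid the origin and meet no common ray from it. By (5.10), every $\Sigma$ in some open neighborhood $\mathcal N$ of $\Theta_x$ has $\tau(f_\Sigma)\in D_1\cup D_2$. Say that $\Sigma$ is of type $j$ if $\tau(f_\Sigma)\in D_j$. We have $\tau(\gamma(\Sigma))=\tau(f_\Sigma)/\|f_\Sigma\|^2$, and $B$ is bounded. Hence (5.7) gives
$$\ell\{\gamma(\Sigma),\gamma(\Sigma')\}\ge c\qquad\text{if }\Sigma,\Sigma'\in\mathcal N\text{ have different types}. \tag{5.11}$$

Choose $s_0>0$ such that $x+se\in\mathbb D$ and $\Theta_{x+se}\in\mathcal N$ for $|s|\le s_0$. Monotonicity of $\partial\varphi$ gives $\tau\cdot e\ge\tau_1\cdot e$ on $\mathcal A(x+s_0e)$. By (5.10), all $\Sigma$ near $\Theta_{x+s_0e}$ are of type 1. Likewise, all $\Sigma$ near $\Theta_{x-s_0e}$ are of type 2.

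Let $V\supset P$. Take $\mathcal O$ and $\Gamma$ as in (a), with a sufficiently small $\eta$, and take $L$ large. For each $\Xi\in\mathcal O$, the segment
$$\Sigma_s=\Theta_{x+se}+\Xi+\Gamma,\qquad|s|\le s_0,$$
lies in $\mathcal N$. It is of type 2 on a fixed interval at its left end and of type 1 on a fixed interval at its right end.

For large $n$, every grid of spacing $n^{-1/2}$ across $[-s_0,s_0]$ therefore has two consecutive points of different types. By (5.6) and (5.11), the sum of the risks over the grid is at least $c$. Integrating over the offset of the grid gives
$$\int_{-s_0}^{s_0}r(\Theta_{x+se}+\Xi)\,ds\ge cn^{-1/2}.$$
Integration over $\Xi$, as in (5.8), completes the proof. □

**Proof of Proposition 1.** The lower bound is unchanged, because $\tau(\Pi_Vf)=\tau(f)$ and so (5.11) also holds for the projected weights.

For the upper bound, the formula $h(\Theta)=\max_Bq_\Theta$ defines a convex Lipschitz function on all symmetric operators on $V$. For $\Theta\in\mathcal C(V)$, the operator $p(\Theta)=\Pi_Vf_\Theta\otimes\Pi_Vf_\Theta$ is a subgradient of $h$. Its norm is bounded above, and it is bounded below because $h(\Theta)\ge c\|\Theta\|$. So the loss is at most $C\|p(\hat\Sigma)-p(\Theta)\|_{HS}$.

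Let $\Delta_t(\Theta)\ge0$ be the mean of $h$ over the Hilbert–Schmidt ball of radius $4t$ about $\Theta$, minus $h(\Theta)$. Subtract from $h$ its supporting affine function at $\Theta$ with slope $p(\Theta)$. The result is nonnegative and convex, with mean $\Delta_t(\Theta)$ on that ball. By Jensen's inequality it is at most $C\Delta_t(\Theta)$ on the ball of radius $2t$. Therefore
$$\|p(\Theta')-p(\Theta)\|_{HS}\le C\Delta_t(\Theta)/t\qquad\text{if }\|\Theta'-\Theta\|_{HS}\le t .$$

Also $\int_K\Delta_t\le Ct^2$. For $t\le1$, this follows by integrating against a smooth compactly supported function $\chi\ge\mathbf 1_K$ and transferring the averaging to $\chi$. For $t>1$ it follows from the Lipschitz property.

Put $t_j=j/\sqrt n$. A fourth-moment bound gives $\Pr(\|\hat\Sigma-\Theta\|_{HS}\ge t_{j-1})\le Cj^{-4}$ uniformly on $K$. The average risk is thus at most
$$C\sum_{j\ge1}j^{-4}\,t_j^{-1}\int_K\Delta_{t_j}\le Cn^{-1/2}\sum_{j\ge1}j^{-3}.\qquad\square$$

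**Proof of Theorem 3.** All constants in this proof depend only on $\kappa$. The proof of Theorem 2(a) applies with such constants and gives the term $(\log n)/n$. It remains to prove the bound $c\,\delta(P)/\sqrt n$.

For unit $v\in P$ we have $\|g_v\|\le\kappa^{-1/2}$. By (3.2), $\log N$ has bounded oscillation on the unit circle of $P$. After dilating $B$, we may assume that $c\|v\|\le N(v)\le\|v\|$ on $P$. Then $h(\Theta)$ is comparable to $\|\Theta\|$ on $\mathcal C(P)$, and an adapted basis satisfies $c\Pi_P\le\Theta_0\le C\Pi_P$. Choose $L$ so that $s\Theta_y\in K$ for $1\le s\le2$ and $|y|\le3/4$.

Fix $s$, and put $\tau_y=\tau(f_{s\Theta_y})\in\mathcal A(y)$. The vector $\Pi_Pf_{s\Theta_y}$ lies on the boundary of $\Pi_PB$, a convex set between two fixed concentric discs. It is therefore a Lipschitz function of its direction. Since also $\|\Pi_P\gamma(s\Theta_y)\|^2\ge\kappa$, we obtain
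$$|\tau_y-\tau_{y'}|^2\le C\ell\{\gamma(s\Theta_y),\gamma(s\Theta_{y'})\}. \tag{5.12}$$

Let $t\in(0,1/2)$ with $J(t)>0$. Choose $x$ with $|x|=t$ and $\tau,\tau'\in\mathcal A(x)$ with $\tau-\tau'=J(t)e$, where $|e|=1$. For $|w|\le1/4$, monotonicity of $\partial\varphi$ gives
$$(\tau_{x+w}-\tau_{x-w})\cdot w\ge J(t)\,e\cdot w .$$
Let $\varepsilon=n^{-1/2}\le1/4$. On the sector $\{0<|w|<\varepsilon,\ e\cdot w\ge|w|/2\}$ we thus have $|\tau_{x+w}-\tau_{x-w}|\ge J(t)/2$. By (5.6) and (5.12),
$$r(s\Theta_{x+w})+r(s\Theta_{x-w})\ge cJ(t)^2$$
there. Integration over the sector yields
$$\int_{||y|-t|<\varepsilon}r(s\Theta_y)\,dy\ge c\,\varepsilon^2J(t)^2 .$$

Now integrate over $t\in(0,1/2)$. Each $y$ is counted for a set of $t$ of length at most $2\varepsilon$, so Lemma 4 gives
$$\int_{|y|<3/4}r(s\Theta_y)\,dy\ge c\,\varepsilon\,\delta(P).$$
The map $(s,y)\mapsto s\Theta_y$ has Jacobian bounded below. Integration over $s\in[1,2]$ completes the proof. □

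## References

[1] G. Alberti, L. Ambrosio, A geometrical approach to monotone functions in $\mathbb R^n$, Mathematische Zeitschrift 230 (1999) 259–316.

[2] F. Bethuel, H. Brezis, F. Hélein, Ginzburg–Landau Vortices, Birkhäuser, Boston, 1994.

[3] D. Bosq, Linear Processes in Function Spaces, Springer, New York, 2000.

[4] N. Bourarach, F. Picard, V. Rivoirard, A. Roche, Minimax estimation of functional principal components from noisy discretized functional data: the case of smooth processes, arXiv:2605.06417, 2026.

[5] J. Dauxois, A. Pousse, Y. Romain, Asymptotic theory for the principal component analysis of a vector random function: some applications to statistical inference, Journal of Multivariate Analysis 12 (1982) 136–154.

[6] S.P. Ellis, Dimension of the singular sets of plane-fitters, The Annals of Statistics 23 (1995) 490–501.

[7] S.P. Ellis, Singularity of Data Analytic Operations, arXiv:1307.7624.

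[8] P. Funk, Über eine geometrische Anwendung der Abelschen Integralgleichung, Mathematische Annalen 77 (1915) 129–135.

[9] J.Z. Huang, H. Shen, A. Buja, Functional principal components analysis via penalized rank one approximation, Electronic Journal of Statistics 2 (2008) 678–695.

[10] I.T. Jolliffe, N.T. Trendafilov, M. Uddin, A modified principal component technique based on the LASSO, Journal of Computational and Graphical Statistics 12 (2003) 531–547.

[11] A.I. Kushnir, L.V. Lokutsievskiy, When is a monotone function cyclically monotone?, Theoretical Economics 16 (2021) 853–879.

[12] G.P. Lakraj, F. Ruymgaart, Some asymptotic theory for Silverman's smoothed functional principal components in an abstract Hilbert space, Journal of Multivariate Analysis (2017), doi:10.1016/j.jmva.2016.12.004.

[13] R. Michel, Sur quelques problèmes de géométrie globale des géodésiques, Boletim da Sociedade Brasileira de Matemática 9 (1978) 19–37.

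[14] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Mathematical Journal 29 (1962) 341–346.

[15] F.A. Ocaña, A.M. Aguilera, M.J. Valderrama, Functional principal components analysis by choice of norm, Journal of Multivariate Analysis 71 (1999) 262–276.

[16] X. Qi, H. Zhao, Some theoretical properties of Silverman's method for smoothed functional principal component analysis, Journal of Multivariate Analysis 102 (2011) 741–767.

[17] J.O. Ramsay, B.W. Silverman, Functional Data Analysis, 2nd ed., Springer, New York, 2005.

[18] J.A. Rice, B.W. Silverman, Estimating the mean and covariance structure nonparametrically when the data are curves, Journal of the Royal Statistical Society: Series B 53 (1991) 233–243.

[19] R.T. Rockafellar, Convex Analysis, Princeton University Press, Princeton, 1970.

[20] M. Saks, L. Yu, Weak monotonicity suffices for truthfulness on convex domains, in: Proceedings of the 6th ACM Conference on Electronic Commerce, 2005, pp. 286–293.

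[21] B.W. Silverman, Smoothed functional principal components analysis by choice of norm, The Annals of Statistics 24 (1996) 1–24.

[22] A.B. Tsybakov, Introduction to Nonparametric Estimation, Springer, New York, 2009.

[23] J. von Neumann, E. Wigner, Über das Verhalten von Eigenwerten bei adiabatischen Prozessen, Physikalische Zeitschrift 30 (1929) 467–470.

[24] S. Yan, F. Yao, Functional principal component analysis: minimax optimality from sparse to dense designs and beyond, arXiv:2611.24228, 2026.
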